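# Sharp noise renormalization for thresholded neurons coding continuous and discrete stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

Del Prete and Treves expanded the information carried by $N$ neurons about a mixed continuous and discrete stimulus to second order, in the limit of large noise. They found that thresholding gaussian firing rates at zero multiplies the signal-to-noise ratio by $\kappa_0=\frac12+\frac1\pi$. Here the expansion is replaced by inequalities valid at every population size and noise level.

For any stimulus ensemble and any bounded tuning curves, the information of the thresholded population lies between those of two gaussian populations. Their signal-to-noise ratios are multiplied by the smallest and by the largest Fisher information of a thresholded neuron over its range of inputs. Both factors are optimal. In particular, for nonnegative tuning curves, renormalization by $\kappa_0$ always gives a lower bound.

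For the model with direction and type, we then identify a single curve that resums the expansion. Its relative error vanishes at large noise, uniformly in the numbers of neurons and of types. With a noise-dependent renormalization, its absolute error is $O(N^{-1/2})$ from the initial rise to the logarithmic regime.

## Introduction

The growth of the mutual information with the number $N$ of neurons is a basic characteristic of a population code. Its initial rise was computed by Samengo and Treves [2] for discrete stimuli, and by Del Prete and Treves [1] for movements described by a direction and a type. The result of [1] is a quadratic polynomial in $Ng^2$, where $g$ is the ratio of half the peak rate to the noise. The same polynomial describes gaussian rates and rates thresholded at zero (the *tg* model), once $g^2$ is replaced by $\kappa_0g^2$. The calculation uses replicas, has no error bound, and requires both $g$ and $Ng^2$ to be small. Del Prete [3] rederived it without replicas and examined the opposite asymptotic regime.

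Other studies treat particular limits. At fixed noise and large $N$, the information about a continuous stimulus is governed by the Fisher information [4, 5, 6], while that about a discrete stimulus saturates exponentially [7, 8]. Rahnama Rad and Paninski [9] showed that a large population carrying a finite total information is asymptotically equivalent to one observation of a gaussian process. A related principle in high-dimensional inference replaces a weak channel by a gaussian one with the same Fisher information [10]. In the present notation, that replacement has an error of order $Ng^3$, which grows with the population.

Does the renormalization of [1] have an exact form, with no small parameter? Can one formula describe the information curve across these regimes?

We answer both questions. The main result, Theorem 1, gives
$$
I_G\big(\sigma/\sqrt{\kappa(a)}\big)\le I_{tg}(\sigma)\le I_G\big(\sigma/\sqrt{\kappa(b)}\big)
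$$
whenever the tuning curves take values in $[a\sigma,b\sigma]$. Here $I_G$ and $I_{tg}$ are the informations in the two models, $\sigma$ is the noise, and $\kappa$ is an explicit function with $\kappa(0)=\kappa_0$. Theorems 2 and 3 give the information curve for the model of [1], with errors controlled uniformly along the curve.

The passage from one neuron to many uses the classical "more capable" ordering of channels [11]. Replacing observations one at a time is Lindeberg's method, as used in [10, 12], and the idea of a limiting gaussian observation is in [9]. To our knowledge, the sharp comparison and the uniform error bounds are new.

## The gaussian and the *tg* model

Informations are in nats. The symbols $Z,Z_i$ denote independent standard gaussian variables or vectors. We write $\phi$ and $\Phi$ for the standard gaussian density and distribution function, and $\bar\Phi=1-\Phi$.

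A stimulus $S$, with an arbitrary distribution, evokes the rates
$$
\eta_i=\tilde\eta_i(S)+\sigma Z_i\quad\text{(gaussian)},\qquad
\eta_i=\big(\tilde\eta_i(S)+\sigma Z_i\big)^+\quad\text{(tg)},
$$
where the tuning curves $\tilde\eta_i$ are bounded. We call the mutual informations $I_G(\sigma)$ and $I_{tg}(\sigma)$. For one neuron with bounded input $X$ and unit noise, put
$$
G(X)=I(X;X+Z),\qquad T(X)=I\big(X;(X+Z)^+\big).
$$

The threshold enters through the functions
$$
\lambda(u)=\frac{\phi(u)}{\bar\Phi(u)},\qquad r(u)=\lambda(u)-u,\qquad v(u)=1-\lambda'(u),\qquad \kappa(u)=\Phi(u)+\phi(u)r(u).
$$
Direct differentiation gives
$$
\lambda'=\lambda r,\qquad r'=-v,\qquad \lambda''=\lambda(r^2-v),\qquad \kappa'=\phi r^2. \tag{1}
$$
Sampford [13] proved that $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$. Thus $r$ and $v$ are positive and decreasing, and $\ell=\ln\lambda$ is an increasing concave bijection of $\mathbb R$, with $\ell'=r$. The function $\kappa(u)$ is the Fisher information of $(u+Z)^+$. It increases from $0$ to $1$, and $\kappa(0)=\kappa_0$.

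We use three known facts.

**(a) Replacement.** Let $Y_i,Y_i'$, $1\le i\le N$, be conditionally independent given $S$, with finite informations. Put $R_i=(Y'_1,\dots,Y'_{i-1},Y_{i+1},\dots,Y_N)$. The chain rule gives
$$
I(S;\{Y_i'\})-I(S;\{Y_i\})=\sum_{i=1}^N\big[I(S;Y_i'\mid R_i)-I(S;Y_i\mid R_i)\big]. \tag{2}
$$
Conditioning on $R_i$ changes only the distribution of $S$. Hence, if $I(S;Y_i)\le I(S;Y_i')$ for every $i$ and every distribution of $S$, the same inequality holds for the populations [11].

**(b) Scalar gaussian channels** [14]. For bounded $X$, let $V_t=\operatorname{Var}(X\mid\sqrt tX+Z)$. Then
$$
\frac{d}{dt}G(\sqrt tX)=\frac12EV_t,\qquad \frac{d}{dt}EV_t=-EV_t^2. \tag{3}
$$

**(c) Vector gaussian channels** [15]. For a bounded random vector $\psi$, the information $I(\psi;\Gamma^{1/2}\psi+Z)$ is concave in the positive semidefinite matrix $\Gamma$. At $\Gamma=\gamma\,\mathrm{Id}$ it is at most $\frac\gamma2\operatorname{tr}\operatorname{Cov}\psi$.

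## Evaluation of the mutual information for the *tg* model

We first prove that every random variable $X$ with values in $[a,b]$ satisfies
$$
G\big(\sqrt{\kappa(a)}\,X\big)\le T(X)\le G\big(\sqrt{\kappa(b)}\,X\big). \tag{4}
$$
It suffices to treat $X$ with finitely many values. The general case follows by rounding $X$ within $[a,b]$ and using dominated convergence, since all log-likelihood ratios are bounded by a constant times $1+|Z|$.

### A path from the thresholded to the gaussian neuron

Choose $x_*=a$ or $x_*=b$. For $u\ge x_*$ define
$$
x=\sqrt{\frac{\kappa(x_*)}{\kappa(u)}}\,(X-x_*),\qquad U=u+x,\qquad \mathcal I(u)=T(U).
$$
The input moves away from the threshold, while its gain is reduced so that the Fisher information at $X=x_*$ stays fixed. Note that $x\ge0$ if $x_*=a$, and $x\le0$ if $x_*=b$.

At the start of the path, $\mathcal I(x_*)=T(X)$. If $X$ takes $n$ values, then
$$
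0\le G(U)-T(U)\le P(U+Z\le0)\ln n,
$$
so $\mathcal I(u)\to G(\sqrt{\kappa(x_*)}X)$ as $u\to\infty$. Thus (4) follows if $\mathcal I'\le0$ when $x\ge0$, and $\mathcal I'\ge0$ when $x\le0$.

Let $U$ take the values $U_k$ with probabilities $P_k$. Put $q(y)=E\phi(y-U)$ and $q_0=E\bar\Phi(U)$. Then
$$
T(U)=\sum_kP_k\left[\int_0^\infty\phi(y-U_k)\ln\frac{\phi(y-U_k)}{q(y)}\,dy+\bar\Phi(U_k)\ln\frac{\bar\Phi(U_k)}{q_0}\right].
$$
When we differentiate in $U_k$, the derivatives of the logarithms contribute zero, by conservation of probability. An integration by parts gives
$$
\frac{\partial T}{\partial U_k}=P_k\left[\int_0^\infty\phi(y-U_k)\big(U_k-E[U\mid y]\big)\,dy+\phi(U_k)\ln\frac{\lambda(U_k)}{\Lambda}\right], \tag{5}
$$
where $\Lambda=q(0)/q_0$ and the conditioning is on $U+Z=y$.

Let $E_0$ and $\operatorname{Var}_0$ refer to the weights $P_k\phi(U_k)/q(0)$, and set
$$
L=\ell(u+x)-\ln\Lambda,\qquad D=E_0L.
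$$
The definition of $\Lambda$ gives $E_0e^{-L}=1$, and hence $D\ge0$.

In the rest of this derivation, $\phi,\Phi,r,\kappa$ without arguments are evaluated at $u$, and $M=2\kappa/r^2$. By (1), the velocity of the input is $dU/du=1-\phi x/M$. Inserting it in (5) yields
$$
-\frac{M}{q(0)}\,\mathcal I'(u)=\frac{\phi}{q(0)}\int_0^\infty q(y)\operatorname{Var}(x\mid y)\,dy+\phi E_0[xL]-MD. \tag{6}
$$
The integrand can be rewritten as
$$
\frac{\phi}{q(0)}\,q(y)\operatorname{Var}(x\mid y)=\phi(y-u)\min_{c}E_0\big[e^{xy}(x-c)^2\big].
$$
For $y\ge0$, the factor $e^{xy}$ is at least one if $x\ge0$, and at most one if $x\le0$. Therefore the right side of (6) is at least
$$
Q=\Phi\operatorname{Var}_0x+\phi E_0[xL]-MD
$$
in the first case, and at most $Q$ in the second. It remains to show that $Q$ has the sign of $x$.

### Reduction to two stimuli

Put $h(t)=e^t-1-t$. For a real number $c$ define
$$
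\delta=c-x,\qquad \Delta=\ell(u+c)-\ell(u+x),\qquad t_c=\ell(u+c)-\ln\Lambda .
$$
Since $\Delta=t_c-L$, we have
$$
E_0h(\Delta)=D+h(t_c),\qquad E_0[\delta\Delta]=E_0[xL]-cD+t_c(c-E_0x).
$$
Consequently, if either $c=E_0x$ or $t_c=0$,
$$
Q=\Phi\operatorname{Var}_0x+\phi E_0[\delta\Delta]-(M-\phi c)D. \tag{7}
$$
We compare this with the average of
$$
\Psi(x,c)=\Phi\delta^2+\phi\,\delta\Delta-(M-\phi c)\,h(\Delta).
$$

- If $x\ge0$, take $c=E_0x\ge0$. When $\phi c\ge M$, every term in (7) is nonnegative. Otherwise $D\le E_0h(\Delta)$ gives $Q\ge E_0\Psi$.
- If $x\le0$, choose $c$ with $t_c=0$. Because $E_0e^{-L}=1$, this $c$ lies between the extreme values of $x$, so $c\le0$. Now $D=E_0h(\Delta)$ and $\operatorname{Var}_0x\le E_0\delta^2$, which give $Q\le E_0\Psi$.

So it is enough to prove that
$$
\Psi(x,c)\ge0\ \text{ for }x,c\ge0,\qquad \Psi(x,c)\le0\ \text{ for }x,c\le0. \tag{8}
$$

*The case $|c|\le|x|$.* If $0\le c\le x$, then $\Delta\le0$, so $h(\Delta)\le\Delta^2/2$. Concavity of $\ell$ gives $|\Delta|\le r|\delta|$. Hence
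$$
\Psi\ge\Delta^2\left(\frac{\Phi}{r^2}+\frac{\phi}{r}-\frac M2\right)=0.
$$
If $x\le c\le0$, then $\Delta\ge r\delta\ge0$ and $h(\Delta)\ge\Delta^2/2$. The same computation gives $\Psi\le0$.

*The case $|x|\le|c|$.* Here $\delta$ and $\Delta$ have the common sign of $x$ and $c$. Write
$$
\Psi=\big[\Phi\delta^2+\phi\,\delta(e^\Delta-1)-Mh(\Delta)\big]+\phi\,x\,h(\Delta).
$$
At fixed $\Delta$, the bracket increases with $|\delta|$. Define $z$ by $\ell(u+z)-\ell(u)=\Delta$. Concavity of $\ell$ gives $0\le z\le\delta$ in the nonnegative case, and $z\le\delta\le0$ in the nonpositive case. Thus $\Psi\ge H_u(z)$ in the former and $\Psi\le H_u(z)$ in the latter, where
$$
H_u(z)=\Phi z^2+\phi z\left(\frac{\lambda(u+z)}{\lambda(u)}-1\right)-M\,h\big(\ell(u+z)-\ell(u)\big). \tag{9}
$$
The appendix proves that $H_u$ is nondecreasing on $\mathbb R$, for every real $u$. Since $H_u(0)=0$, this establishes (8), and therefore (4).

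### From one neuron to the population

Inequality (4) holds for every input distribution, so fact (a) applies and gives the following result.

**Theorem 1.** *Let $S$ have any distribution, let $N\ge1$ and $\sigma>0$, and suppose that $x_i(S)=\tilde\eta_i(S)/\sigma$ takes values in $[a_i,b_i]$. Then*
$$
I\big(S;\{\sqrt{\kappa(a_i)}\,x_i(S)+Z_i\}\big)\le I_{tg}(\sigma)\le I\big(S;\{\sqrt{\kappa(b_i)}\,x_i(S)+Z_i\}\big).
$$
*In particular, for a common range $[a,b]$,*
$$
I_G\big(\sigma/\sqrt{\kappa(a)}\big)\le I_{tg}(\sigma)\le I_G\big(\sigma/\sqrt{\kappa(b)}\big). \tag{10}
$$
*For every $a<b$, neither factor in (10) can be improved, even for one neuron and two stimuli.*

To check optimality, let $k>\kappa(a)$ and take $X$ uniform on $\{a,a+\epsilon\}$, with $a+\epsilon\le b$ and $\kappa(a+\epsilon)<k$. By (4) and (3),
$$
T(X)\le G\big(\sqrt{\kappa(a+\epsilon)}X\big)<G(\sqrt kX).
$$
So $k$ cannot replace $\kappa(a)$. The argument at $b$ is symmetric.

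For nonnegative tuning curves, (10) and concavity in the signal-to-noise ratio give
$$
\kappa_0\,I_G(\sigma)\le I_G(\sigma/\sqrt{\kappa_0})\le I_{tg}(\sigma)\le I_G(\sigma). \tag{11}
$$
The renormalized gaussian model of [1] is therefore an exact lower bound. The threshold never removes more than the fraction $\frac12-\frac1\pi\approx18.2\%$ of the information.

## The information curve for direction and type

We now take the model of [1]. The stimulus is $S=(\vartheta,s)$, with $\vartheta$ on the circle and $s\in\{1,\dots,p\}$. The tuning curves are $\tilde\eta_i=\eta^0f_i$, where the $f_i$ are independent copies of
$$
f(\vartheta,s)=\varepsilon_s\cos^{2m}\frac{\vartheta-\vartheta^0}{2}+(1-\varepsilon_s)\alpha .
$$
Here $m\ge1$ is an integer, $0\le\alpha\le1$, and $\vartheta^0$ is uniform. The $\varepsilon_s\in[0,1]$ have a common law $\varrho$, and all these quenched variables are independent. Brackets $\langle\cdot\rangle$ denote their average, and $g=\eta^0/2\sigma$. The input to a neuron, in units of the noise, is thus $2gf\in[0,2g]$.

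The functions $f-\alpha$ lie in a space of dimension at most $p(2m+1)$ and have bounded coefficients. A linear change of coordinates gives
$$
f(S)-\alpha=\omega\cdot\psi(S),\qquad \langle\omega\omega^{\mathsf T}\rangle=\mathrm{Id},
$$
with $\omega$ a bounded quenched vector and $\psi$ deterministic. Put $A_1=2^{-2m}\binom{2m}{m}$ and $B_j=2^{1-2m}\binom{2m}{m-j}$. Then
$$
\psi(S)\cdot\psi(S')=\big(\langle\varepsilon\rangle^2+\mathbf 1_{s=s'}\operatorname{Var}\varepsilon\big)\Big[(A_1-\alpha)^2+\frac12\sum_{j=1}^mB_j^2\cos j(\vartheta-\vartheta')\Big]. \tag{12}
$$

The curve we need is $F(\gamma)=I(S;\sqrt\gamma\,\psi(S)+Z)$. With $S'$ an independent copy of $S$,
$$
F(\gamma)=-E_{S,Z}\ln E_{S'}\exp\Big(\sqrt\gamma\,Z\cdot\big(\psi(S')-\psi(S)\big)-\frac\gamma2\big|\psi(S')-\psi(S)\big|^2\Big).
$$
This integral contains no disorder, and its dimension does not depend on $N$. The distribution of $S$ is arbitrary unless stated otherwise.

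Two observations will be used below. First, the quenched average of the information is the information of $N$ independent channels, each reporting a neuron's rate together with its quenched variables. Second, $N$ independent observations $\sqrt\gamma\,\psi+Z$ carry the information $F(N\gamma)$.

### Large $\sigma$ limit, uniformly in $N$

For a given disorder, the gaussian population is the channel of fact (c) with $\Gamma=4g^2\sum_i\omega_i\omega_i^{\mathsf T}$. Jensen's inequality gives $\langle I_G\rangle\le F(4Ng^2)$.

For a lower bound, apply (3) to $X=f(S)\in[0,1]$. Since $V_t\le1/4$, we have $EV_t\ge e^{-t/4}\operatorname{Var}f$, where the variance is over $S$. Integrating up to $t=4g^2$ and averaging over the disorder gives
$$
\langle G(2gf)\rangle\ge\frac{\gamma_1}{2}\langle\operatorname{Var}f\rangle=\frac{\gamma_1}{2}\operatorname{tr}\operatorname{Cov}\psi\ge I(S;\sqrt{\gamma_1}\,\psi+Z),
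\qquad \gamma_1=4(1-e^{-g^2}).
$$
This holds for every distribution of $S$, so fact (a) applies. Together with Theorem 1, it proves the following.

**Theorem 2.** *For all $N,p,m,\varrho$ and $g$,*
$$
F\big(4N(1-e^{-g^2})\big)\le\langle I_G\rangle\le F(4Ng^2),
$$
$$
F\big(4N(1-e^{-\kappa_0g^2})\big)\le\langle I_{tg}\rangle\le F\big(4N\kappa(2g)g^2\big).
$$

The function $F$ is concave with $F(0)=0$. Also $\kappa'(u)\le\kappa'(0)<0.254$ for $u\ge0$. Hence, with $\gamma=4Ng^2$,
$$
\Big(1-\frac{g^2}2\Big)F(\gamma)\le\langle I_G\rangle\le F(\gamma),\qquad
\Big(1-\frac{g^2}2\Big)F(\kappa_0\gamma)\le\langle I_{tg}\rangle\le(1+0.63g)\,F(\kappa_0\gamma). \tag{13}
$$
These relative errors depend on $g$ alone.

To recover the result of [1], take $S$ uniform and let $\Sigma=\operatorname{Cov}\psi$. The derivative formulas of [16] give
$$
F(\gamma)=\frac\gamma2\operatorname{tr}\Sigma-\frac{\gamma^2}4\operatorname{tr}\Sigma^2+o(\gamma^2).
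$$
Put $e_2=\operatorname{Var}\varepsilon/p$ and $e_1=\langle\varepsilon\rangle^2+e_2$. By (12), the eigenvalues of $\Sigma$, apart from zeros, are:

- $(A_1-\alpha)^2e_2$, with multiplicity $p-1$;
- $B_j^2e_1/4$, with multiplicity $2$ for each $j$;
- $B_j^2e_2/4$, with multiplicity $2(p-1)$ for each $j$.

Substitution gives the linear and quadratic terms of [1]. They are thus the first two Taylor terms of a curve that remains accurate for arbitrarily large $Ng^2$.

### The limit of large $N$, uniformly along the curve

When $g$ is not small, a large population needs an intermediate renormalization factor. Write $f'=\partial_\vartheta f$ and define
$$
\bar\kappa(g)=\frac{\langle\kappa(2gf)\,f'^2\rangle}{\langle f'^2\rangle}\in[\kappa_0,\kappa(2g)]. \tag{14}
$$
By symmetry, this does not depend on the stimulus at which it is evaluated. We assume $\operatorname{Var}\varepsilon>0$ and put $t=2g$. In this subsection, all constants depend only on $p,m,\alpha,\varrho$.

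**A local expansion.** Let $X$ and the fixed point $x_0$ lie in $[0,t]$, and put $\bar x=EX$. Jensen's inequality bounds the mean square of the posterior variance in (3) by $E(X-x_0)^4$. Therefore
$$
0\le\tfrac12\operatorname{Var}X-G(X)\le\tfrac14E(X-x_0)^4. \tag{15}
$$

Let $W_x$ be the law of $(x+Z)^+$. Then
$$
T(X)=E\,\mathrm{KL}(W_X\|W_{\bar x})-\mathrm{KL}(EW_X\|W_{\bar x}).
$$
By data processing, the last divergence is at most its gaussian counterpart, which is the difference in (15). For the first term, we use
$$
\partial_c^2\,\mathrm{KL}(W_x\|W_c)=\Phi(x)+\bar\Phi(x)\lambda'(c).
$$
This function equals $\kappa(x_0)$ at $x=c=x_0$. It is Lipschitz on $[0,\infty)^2$, because $0<\lambda''\le\lambda r^2\le r(0)$ there. The divergence and its first derivative vanish at $c=x$, so Taylor's formula gives
$$
T(X)=\tfrac12\kappa(x_0)\operatorname{Var}X+O\big((1+t)E|X-x_0|^3\big). \tag{16}
$$

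**Replacing one neuron.** Fix any stimulus $S_*=(\vartheta_*,s_*)$. Put $d=|\psi(S)-\psi(S_*)|$ and $\tau=\vartheta-\vartheta_*\in(-\pi,\pi]$. By (12), $d$ is bounded and is at least a positive constant times $|\tau|+\mathbf 1_{s\ne s_*}$. Uniformly in the disorder, therefore,
$$
f(S)-f(S_*)=f'(S_*)\tau+O(d^2)=O(d),
$$
and hence
$$
\operatorname{Var}f=f'(S_*)^2\operatorname{Var}\tau+O(Ed^3).
$$

Apply (16) with $X=tf(S)$ and $x_0=tf(S_*)$. The difference $\kappa(x_0)-\bar\kappa$ is $O(t)$, and its quenched average against $f'(S_*)^2$ vanishes by (14). We obtain
$$
\langle T(tf)\rangle=\tfrac12\bar\kappa t^2\langle\operatorname{Var}f\rangle+O\big((1+t)t^3Ed^3\big).
$$
By fact (c), $I(S;\sqrt{\bar\kappa}\,t\psi+Z)$ lies between $\langle G(\sqrt{\bar\kappa}\,tf)\rangle$ and $\frac12\bar\kappa t^2\langle\operatorname{Var}f\rangle$. By (15), these two bounds differ by $O(t^4Ed^3)$. Thus, for every distribution of $S$ and every $S_*$,
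$$
\big|\langle T(tf)\rangle-I(S;\sqrt{\bar\kappa}\,t\psi+Z)\big|\le C(1+t)\,t^3\,E|\psi(S)-\psi(S_*)|^3. \tag{17}
$$

**Using the other neurons.** In (2), replace the $N$ *tg* neurons by $N$ observations $\sqrt{\bar\kappa}\,t\psi+Z$. We apply (17) conditionally on $R_i$, with $S_*$ an estimate of $S$ built from $R_i$.

For $N\ge2$, the collection $R_i$ contains $n\ge(N-1)/2$ observations of the same kind. For each of them form a vector $\zeta$, equal to $\omega\,(tf(S)+Z)^+$ for a neuron and to $\sqrt{\bar\kappa}\,t\psi(S)+Z$ otherwise. Its mean $\mu(S)$, over noise and disorder, satisfies
$$
|\mu(S)-\mu(S')|\ge\frac t2|\psi(S)-\psi(S')|. \tag{18}
$$
For a gaussian observation, this follows from $\bar\kappa\ge1/4$. For a neuron, the function $x\mapsto E(x+Z)^+$ has slope at least $1/2$ on $x\ge0$, so
$$
\big(\mu(S)-\mu(S')\big)\cdot\big(\psi(S)-\psi(S')\big)\ge\frac t2\big\langle(f(S)-f(S'))^2\big\rangle=\frac t2|\psi(S)-\psi(S')|^2 ,
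$$
and (18) follows by Cauchy–Schwarz.

Given $S$, the vectors $\zeta$ are independent and have fourth moments $O((1+t)^4)$. Their average $\bar\zeta$ therefore satisfies $E|\bar\zeta-\mu(S)|^3\le C(1+t)^3n^{-3/2}$. Let $S_*$ be a measurable minimizer of $|\bar\zeta-\mu(\cdot)|$ over the compact stimulus set. Then $|\mu(S_*)-\mu(S)|\le2|\bar\zeta-\mu(S)|$, and (18) gives
$$
t^3E|\psi(S)-\psi(S_*)|^3\le C(1+t)^3N^{-3/2}.
$$
This also holds for $N=1$, since $\psi$ is bounded. Summing the $N$ terms of (2), we arrive at the following result.

**Theorem 3.** *If $\operatorname{Var}\varepsilon>0$, there is a constant $C=C(p,m,\alpha,\varrho)$ such that, for every $N\ge1$, every $g>0$ and every stimulus distribution,*
$$
\big|\langle I_{tg}\rangle-F\big(4N\bar\kappa(g)g^2\big)\big|\le\frac{C(1+g)^4}{\sqrt N}.
$$

For bounded $g$, the error tends to zero whatever the behaviour of $Ng^2$. The formula therefore joins the regime of finite total information [9] to the logarithmic regime [4, 5].

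## Information after averaging across types

Del Prete and Treves also considered the information about the direction alone. The chain rule gives
$$
I(\vartheta;\{\eta_i\})=I(S;\{\eta_i\})-I(s;\{\eta_i\}\mid\vartheta).
$$
The last term is an average of total informations, for stimulus distributions concentrated on one direction. Theorem 3 applies to both terms with the same constant. With $F_{\rm dir}(\gamma)=I(\vartheta;\sqrt\gamma\,\psi(S)+Z)$, we obtain for the *tg* model
$$
\big|\langle I(\vartheta;\{\eta_i\})\rangle-F_{\rm dir}\big(4N\bar\kappa(g)g^2\big)\big|\le\frac{2C(1+g)^4}{\sqrt N}.
$$
Up to this error, the same renormalization describes the full information, the averaged information and the loss due to averaging.

## Discussion

The factor $\frac12+\frac1\pi$ appeared in [1] in the first two coefficients of an expansion. Theorem 1 shows that it is the optimal constant in an inequality valid for all populations with bounded nonnegative tuning curves. The theorem also covers subthreshold inputs and gives the optimal upper bound. Theorems 2 and 3 extend the initial rise to the whole information curve. For a large population with $g$ of order one, the appropriate factor is $\bar\kappa(g)$, which exceeds $\kappa_0$.

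The results have the following limits:

- The neurons are conditionally independent, as in [1].
- The exact inequalities concern the information about the whole stimulus. For the direction alone we have proved an additive estimate.
- The constant in Theorem 3 depends on $p,m,\alpha,\varrho$, unlike those in (13). Its error bound tends to zero only for $g=o(N^{1/8})$, and we do not claim that this range is optimal.

## Appendix: Detailed proof that $H_u$ is nondecreasing

Functions without arguments are evaluated at $u$.

### Two auxiliary inequalities

We first show that
$$
2v\ge r^2\qquad(u\ge0). \tag{A1}
$$
Put $\chi=v-r^2/2$. By (1),
$$
\chi'=(\lambda+r)\chi-\tfrac12ur^2.
$$
Hence $\chi(u)\exp\big(-\int_0^u(\lambda+r)\big)$ is nonincreasing on $[0,\infty)$. It tends to zero, because $\chi$ is bounded there and $\lambda\ge\lambda(0)>0$. It is therefore nonnegative, which proves (A1).

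Next we show that
$$
K=\frac{\kappa}{\lambda r^2}\quad\text{is nondecreasing on }\mathbb R. \tag{A2}
$$
By (1), $(\ln K)'=2v/r-r\Phi/\kappa$. Since $\kappa/\Phi=1+\lambda(-u)r$, we need
$$
2v\,\big(1+\lambda(-u)r\big)\ge r^2. \tag{A3}
$$
We use $\lambda(0)=r(0)=\sqrt{2/\pi}$ and the single numerical value $\lambda(-0.6)=0.459\ldots<0.46$.

- For $u\ge0$, (A3) follows from (A1).
- For $-0.6\le u\le0$, the left side is at least $2(1-\frac2\pi)(1+\frac2\pi)>1.18$, while $r^2<1.06^2<1.13$.
- For $u\le-0.6$, we have $v\ge v(-0.6)>1-0.46\cdot1.06>\frac12$. Also $\lambda(-u)>-u$, so $1+\lambda(-u)r>1-ur=v+r^2>r^2$.

This proves (A2).

### The derivative of $H_u$

Put $w=u+z$. Differentiating (9) gives $H_u'(z)=J(u,w)$, where
$$
J(u,w)=2\Phi\,(w-u)+\bar\Phi\,\big[\lambda(w)-\lambda+(w-u)\lambda'(w)\big]-2K\,r(w)\big[\lambda(w)-\lambda\big].
$$
Clearly $J(w,w)=0$. We show that, at fixed $w$, the function $J$ is nonincreasing for $u<w$ and nondecreasing for $u>w$. This gives $J\ge0$.

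For $z\ne0$, let $\bar v=(r-r(w))/z$ be the mean of $v$ between $u$ and $w$. Then $\lambda(w)-\lambda=z(1-\bar v)$. Differentiating at fixed $w$,
$$
\begin{aligned}
\partial_uJ={}&2\phi z-2\Phi-\phi\big[\lambda(w)-\lambda+z\lambda'(w)\big]-\bar\Phi\big[\lambda'+\lambda'(w)\big]\\
&-2K'r(w)\big[\lambda(w)-\lambda\big]+2K\lambda'r(w).
\end{aligned}
$$
Using $K\lambda'=\kappa/r$ and $\kappa=\Phi+\bar\Phi\lambda'=\Phi+\phi r$, this becomes
$$
-\frac{\partial_uJ}{z}=\phi\,\big(\bar v-v(w)\big)+\bar\Phi\,\frac{v-v(w)}{z}+\frac{2\Phi\bar v}{r}+2K'r(w)(1-\bar v). \tag{A4}
$$
We must show that the right side is nonnegative. Its last three terms are nonnegative, by (A2) and the monotonicity of $v$. For $z>0$, so is the first. Two cases remain.

*The case $z<0$, $u\ge0$.* The third term compensates for the first. Concavity of $\ln\lambda$ gives $\phi\lambda/\Phi=\lambda(-u)\lambda(u)\le\lambda(0)^2<1$. Using $\bar v\ge v$ and (A1),
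$$
\phi\,\big(v(w)-\bar v\big)\le\phi(1-v)=\phi\lambda r\le\Phi r\le\frac{2\Phi\bar v}{r}.
$$

*The case $z<0$, $u\le0$.* The second term compensates for the first. Since $v'=-\lambda''$ and $\phi=\bar\Phi\lambda$, their sum is
$$
\frac{\bar\Phi}{|z|}\int_0^{|z|}\big(1-\lambda(u)\,y\big)\,\lambda''(u-y)\,dy.
$$
The integrand changes sign once, from positive to negative. As a function of its upper limit, the integral therefore starts at zero, increases, and then decreases to
$$
\int_0^\infty\big(1-\lambda(u)y\big)\lambda''(u-y)\,dy=\lambda'(u)-\lambda(u)^2=-u\lambda(u)\ge0.
$$
So it is nonnegative throughout.

Thus (A4) is nonnegative in all cases, and $H_u'\ge0$. This completes the proof of Theorem 1. ∎
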